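# Natural-Gradient Variational Inference Can Be Exponentially Slower Than Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural gradients are regarded as the fast way to fit a Gaussian to a posterior. For full covariances, recent guarantees support this view by using convexity in a square root of the covariance. Large models need structured square roots, which retain this convexity. We show that natural gradients can then be exponentially slower than ordinary gradients. For a Cholesky factor with at most three entries per column and a $d$-dimensional Gaussian posterior of condition number $\kappa$, proximal gradient descent gains a digit every $O(\kappa)$ iterations. Natural-gradient descent, started at the identity, needs $\kappa^{\Omega(d)}$ iterations to reduce its error by a constant factor. This order is tight for the natural-gradient flow. For triangular Toeplitz factors, an exponential bound holds for every method that moves by at most $d$ nats of KL divergence per step. Finally, we show that a general form of square-root convexity is necessary and sufficient for global convergence of the flow.

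## 1 Introduction

Variational inference (VI) replaces a posterior by the closest member of a tractable family. The optimization can use gradient descent (GD), or natural-gradient descent (NGD), which preconditions by the inverse Fisher matrix (Amari, 1998). NGD resembles Newton's method (Khan & Rue, 2023) and is often much faster in experiments.

Kumar et al. (2025) explained its convergence through the square root of the covariance. For a log-concave posterior, the objective is convex in the Cholesky factor. They deduce exponential convergence, assuming that the covariance stays bounded away from singularity. They also state that the argument extends to other square-root methods, including structured ones. For full covariances, Lai & Chen (2026) removed the assumption and obtained a dimension-free rate.

Full covariances are unaffordable in high dimension, so sparse, block or Toeplitz factors are used instead (Lin et al., 2021, 2024; Ko et al., 2024; Tan, 2025). Linear constraints on the factor preserve convexity, and the guarantee for GD is unchanged. One would expect NGD to be at least comparably fast.

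We show that this expectation fails by an exponential factor, already for Gaussian posteriors and exact gradients. Our contributions are as follows.

- For a sparse Cholesky factor, NGD and its flow need time $\kappa^{\Omega(d)}$, where GD needs $O(\kappa)$ iterations (Theorem 1).
- For triangular Toeplitz factors, all good approximations lie at exponential Fisher–Rao distance from the initialization (Theorem 2). This rules out damped flows and KL trust-region methods, with or without momentum or noise.
- We prove a matching $\kappa^{O(d)}$ bound for the flow on every linear structure, and an $O(d\kappa)$ bound for sparsity patterns without fill-in (Theorem 3).
- We characterize the smooth Gaussian families on which the flow converges globally for all smooth, strongly log-concave posteriors (Theorem 4).

## 2 Variational Inference

Let the posterior on $\mathbb R^d$ be proportional to $e^{-\ell}$. For $q=\mathcal N(m,V)$, its KL divergence to the posterior is, up to a constant,
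$$
\mathcal L(q)=\mathbb E_q[\ell]-\tfrac12\log\det V .
$$
For a family $\mathcal Q$, the gap is $\Delta(q)=\mathcal L(q)-\min_{\mathcal Q}\mathcal L$, and $\Delta_t=\Delta(q_t)$. It measures optimization error only. We write $S=V^{-1}$ and $H=\mathbb E_q[\nabla^2\ell]$. Unmarked norms are Euclidean or Frobenius norms.

A *linear structure* is a linear space $\mathcal A$ of lower-triangular matrices that contains $I$. Its family is
$$
\mathcal Q_{\mathcal A}=\{\mathcal N(m,CC^\top): m\in\mathbb R^d,\ C\in\mathcal A,\ C_{ii}>0\},
$$
with parameter $\tau=(m,C)$.

## 3 Background on GD and NGD for VI

### 3.1 Structured Gaussian Inference with GD

Suppose $\delta I\preceq\nabla^2\ell\preceq MI$, and put $\kappa=M/\delta$. Then $\mathbb E_q[\ell]$ is $\delta$-strongly convex and $M$-smooth in $\tau$, and $-\sum_i\log C_{ii}$ is convex (Challis & Barber, 2013; Domke, 2020).

By GD we mean a gradient step of size $1/M$ on the first term, followed by a proximal step on the second. On every linear structure,
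$$
\Delta_t\le(1-1/\kappa)^t\Delta_0. \tag{1}
$$
Indeed, $\mathcal L(\tau_{t+1})\le\mathcal L(\tau)+\frac{M-\delta}2\|\tau-\tau_t\|^2$ for every feasible $\tau$, and we may take $\tau=\tau_t+(\tau_*-\tau_t)/\kappa$.

Strong convexity also gives $\|\nabla\mathcal L\|^2\ge2\delta\Delta$, so the Euclidean gradient flow satisfies $\Delta_t\le e^{-2\delta t}\Delta_0$. The same holds for the Wasserstein gradient flow on $\mathcal Q_{\mathcal A}$, whose metric is at most the Euclidean one.

### 3.2 Structured Gaussian Inference with NGD

With $X=C^{-1}\dot C$, the Fisher metric is
$$
\|\dot\tau\|_{\mathbf F}^2=\dot m^\top S\dot m+\tfrac12\operatorname{tr}(S\dot VS\dot V)
=\|C^{-1}\dot m\|^2+\|X\|^2+\|\operatorname{diag}X\|^2. \tag{2}
$$
Let $\mathbf F$ be its matrix on the free parameters. The natural-gradient (NG) flow and NGD are
$$
\dot\tau=-\mathbf F^{-1}\nabla\mathcal L,\qquad
\tau_{t+1}=\tau_t-\rho_t\mathbf F^{-1}\nabla\mathcal L(\tau_t).
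$$
The flow does not depend on the parameterization. When $\mathcal A$ contains all lower-triangular matrices, NGD is the square-root variational Newton method of Tan (2025) and Kumar et al. (2025).

A second discretization takes a variational Newton step in natural parameters and projects it onto the family in KL divergence. For a Gaussian posterior it reads
$$
q_{t+1}=\arg\min_{q\in\mathcal Q}\ \mathcal L(q)+\tfrac{1-\rho_t}{\rho_t}\operatorname{KL}(q\,\|\,q_t). \tag{3}
$$

## 4 Assumptions

**Assumption 1 (Regular loss).** The loss $\ell$ is $C^2$, and $\delta I\preceq\nabla^2\ell\preceq MI$ for some $0<\delta\le M<\infty$.

**Assumption 2 (Initialization).** We start at $q_0=\mathcal N(\theta_*,vI)$, where $\theta_*$ minimizes $\ell$ and $1\le Mv\le3$.

Under Assumption 1, $\mathcal L$ is smooth and has compact sublevel sets among nondegenerate Gaussians. The flows below therefore exist for all time. We assume nothing about the iterates.

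## 5 Analysis

All proofs are in the appendix.

### 5.1 Exponential Slowdown for a Sparse Factor

For odd $d$, let $\mathcal A_d$ be the following sparsity pattern. An odd-numbered column may be nonzero on the diagonal and in the two entries below it. An even-numbered column may be nonzero only on the diagonal.

**Theorem 1 (Sparse factors).** *There is an absolute constant $c_0$ with the following property. For every $\kappa\ge500$ and odd $d\ge3$, there is a Gaussian posterior for which Assumptions 1 and 2 hold with $M/\delta=\kappa$ and $q_0=\mathcal N(0,I)$. On $\mathcal Q_{\mathcal A_d}$ its initial gap is $\Delta_0=\frac{d-1}4\log2$. NGD with arbitrary step sizes $\rho_s\in(0,0.99]$ satisfies*
$$
\Delta_t\ge\tfrac12e^{-c_0/\sqrt\kappa}\,\Delta_0
\qquad\text{whenever}\qquad
\sum_{s<t}\rho_s\le\Big(\frac{\kappa}{100}\Big)^{(d-3)/4}.
$$
*The NG flow satisfies the same bound up to time $(\kappa/100)^{(d-3)/4}$.*

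The step sizes may be chosen with full knowledge of the posterior. On the same instance, GD obeys (1).

The mechanism is a chain of amplifications. The optimal factor has bounded entries, but each step of forward substitution multiplies by a number of order $\sqrt\kappa$. As the last columns approach their optimal values, the Fisher information of the earlier columns grows geometrically. NGD then almost stops updating those columns, although their gradients are far from zero.

### 5.2 A Geometric Obstruction for Toeplitz Factors

Let $\mathcal T$ be the space of all lower-triangular Toeplitz matrices, one of the structures used by Lin et al. (2024). Consider
$$
\ell(\theta)=\tfrac12\|\theta\|^2+\tfrac{d-1}2(\theta_2-32\theta_1)^2. \tag{4}
$$
This is Bayesian linear regression with a standard normal prior and one observation repeated $d-1$ times. Here $\kappa\le1025d$, so GD gains a digit every $O(d)$ iterations.

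**Theorem 2 (Toeplitz factors).** *Let $d\ge2$, and let $q_0$ be the best isotropic Gaussian for (4). On $\mathcal Q_{\mathcal T}$ we have $0.34d\le\Delta_0\le0.35d$, and the following hold.*

*(a) Every piecewise smooth curve in $\mathcal Q_{\mathcal T}$ from $q_0$ to a point with $\Delta\le d/20$ has Fisher length at least $8^{d-1}/(2d^3)$.*

*(b) Let $q_0,\dots,q_t\in\mathcal Q_{\mathcal T}$ with $\Delta_t\le d/20$. Suppose that each step either satisfies*
$$
\min\{\operatorname{KL}(q_{s+1}\|q_s),\ \operatorname{KL}(q_s\|q_{s+1})\}\le d
$$
*or is an NGD step with $0<\rho_s\le d/\operatorname{tr}(HV_s)$. Then $t\ge(4/3)^{d-1}/(5d^3)$.*

Consider any flow $\dot\tau=-G^{-1}\nabla\mathcal L$ with $G\succeq\mathbf F$, such as the damped choice $G=\mathbf F+\lambda I$. It satisfies $\|\dot\tau\|_{\mathbf F}^2\le-\dot{\mathcal L}$, so its Fisher length up to time $T$ is at most $\sqrt{T\Delta_0}$. By (a), it needs time at least $64^{d-1}/(2d^7)$.

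Part (b) does not depend on how the steps are produced. In particular it covers (3) with $\rho_s\le1/2$, because then $\operatorname{KL}(q_{s+1}\|q_s)\le\Delta_s\le\Delta_0<d$.

### 5.3 Matching Upper Bounds

Describe a sparsity pattern by the supports $J_j\ni j$ of its columns. It has *no fill-in* if $a<b$ and $a,b\in J_j$ imply $b\in J_a$. Diagonal, block-diagonal, banded and full patterns have no fill-in.

**Theorem 3 (Flow convergence).** *Under Assumptions 1 and 2, the NG flow satisfies $\Delta_t\le e^{-\mu t}\Delta_0$, with*

*(a) $\mu=e^{-1}(e\kappa)^{-d}$ on every linear structure;*

*(b) $\mu=1/(d\kappa)$ on every sparsity pattern with no fill-in.*

By Theorems 1 and 3(a), the worst-case time for the flow to reduce the gap by a sufficiently small fixed factor is $\kappa^{\Theta(d)}$, for $\kappa\ge500$ and odd $d\ge5$.

The slow pattern $\mathcal A_d$ lies between the diagonal pattern and the band with two subdiagonals. By (b), the flow takes polynomial time on both.

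### 5.4 What Square-Root Convexity Does Guarantee

Convexity in a square root does not make natural gradients fast. In a suitably general form, however, it decides whether they converge.

**Definition 1.** A Gaussian family $\mathcal Q$ is *square-root convex* if the following holds for all $q_0,q_1\in\mathcal Q$ and $s\in(0,1)$. There are $C_0,C_1\in\mathbb R^{d\times2d}$ with $C_iC_i^\top=V_i$, and $q_s\in\mathcal Q$, such that, with $C_s=(1-s)C_0+sC_1$,
$$
m_s=(1-s)m_0+sm_1,\qquad V_s\preceq C_sC_s^\top,\qquad
\det V_s\ge(\det V_0)^{1-s}(\det V_1)^s .
$$

Every $\mathcal Q_{\mathcal A}$ is square-root convex. In general the square roots may depend on the pair, so no global convex parameterization is required.

**Theorem 4 (Global convergence).** *Let $\mathcal Q$ be a nonempty, closed, smooth embedded submanifold of the nondegenerate Gaussians. The following are equivalent.*

1. *$\mathcal Q$ is square-root convex.*
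2. *For every regular loss and every initialization, the NG flow on $\mathcal Q$ has $\Delta_t\to0$.*
3. *For every regular loss, every local minimum on $\mathcal Q$ is global.*
4. *For every regular loss, the minimizer $q_*$ on $\mathcal Q$ is unique.*

*In this case the convergence is exponential, and the Riemannian Polyak–Łojasiewicz inequality*
$$
\|\nabla\mathcal L(q)\|^2_{\mathbf F^{-1}}\ge\frac{\delta\,\lambda_{\min}(V)}{4+\operatorname{KL}(q_*\|q)}\,\Delta(q) \tag{5}
$$
*holds at every $q\in\mathcal Q$.*

Thus the square-root argument has a converse. A family to which it does not apply has a spurious local minimum for some strongly log-concave posterior.

## 6 Related Works

**Convergence analysis.** Kumar et al. (2025) is our starting point. Our results do not contradict their full-covariance statements. They show that, for structured factors, the assumed covariance bound can hide an exponential constant, and that the slowdown is real.

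Lai & Chen (2026) prove the flow rate $2/\kappa$ for full covariances with an inverse-Hessian initialization, using an affine-invariant $\kappa$. Their lower bounds are polynomial in $\kappa$. Wu & Gardner (2024) treat conjugate models, and Sun et al. (2025) treat projected mean-field updates. Sharon & Kuhnle (2026) find an inefficiency of order $\sqrt{\log d}$ for NGD with the opposite KL divergence. We know of no earlier superpolynomial lower bound for NGD on a Gaussian VI problem that GD solves in polynomial time. In policy optimization, the exponential separation of Li et al. (2023) favors natural gradients.

**Structured factors.** For a Gaussian posterior, the optimal sparse factor is the factorized approximate inverse of Kolotilina & Yeremin (1993). Patterns with no fill-in are classical in chordal matrix theory (Vandenberghe & Andersen, 2015). Two known facts suggested our examples. Constrained least-squares filters can have unstable inverses (Genin & Kamp, 1975), and the Fisher metric of invertible stationary filters is flat in logarithmic coordinates (Amari, 1987).

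**Convexity and uniqueness.** Theorem 4 is an analogue of the Bunt–Motzkin theorem, by which a closed Euclidean set with unique nearest points is convex. Its proof derives a minimax equality from unique minimizers, an idea developed by Ricceri (2017). It also compares a Gaussian with a two-component mixture in convex order. The relevant conditions are due to Jourdain & Pagès (2024), and Guéant (2026) proved their equivalence for two components. We include a short proof of that step, using the eigenbasis argument of Fuchs & Caves (1995).

## 7 Discussion and Conclusion

Square-root convexity determines whether the NG flow converges globally. Its speed depends on the Fisher matrix, which a linear constraint can make exponentially large even for a posterior of fixed condition number.

Standard damping guards against a small Fisher matrix and does not address this problem. Two remedies follow from our analysis. One can fill in the sparsity pattern. Alternatively, one can precondition by $\mathbf F^{-1}+\lambda I$, which gives the flow a rate of at least $2\lambda\delta$ on every linear structure.

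Our lower bounds are worst-case statements, and we have not optimized their constants. They do not cover steps beyond the stated ranges. For example, (3) with $\rho=1$ is the original problem. We do not know which patterns with fill-in are slow, or how often the slowdown occurs in applications.

## A Proof of Theorem 1

### A.1 The Posterior

Write $d=2n+1$ and order the coordinates as $\xi_0,\eta_1,\xi_1,\dots,\eta_n,\xi_n$. Put $\epsilon=\sqrt{5/\kappa}\le0.1$ and $p=\sqrt{1-2\epsilon^2}\ge0.98$. With $\eta_0=\eta_{n+1}=0$, define
$$
\ell=\frac12\sum_{j=0}^n(\xi_j-p\eta_j-\epsilon\eta_{j+1})^2+\frac{\epsilon^2}2\sum_{j=1}^n\eta_j^2 .
$$
Its Hessian $H$ has unit diagonal.

The first sum is $\|\xi-B\eta\|^2$ for a matrix $B$ with $\|B\|_{\rm op}\le p+\epsilon$. By the singular value decomposition of $B$, the matrix $H$ is orthogonally similar to a direct sum of the scalar $1$ and blocks
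$$
\begin{pmatrix}1&-\zeta\\-\zeta&\zeta^2+\epsilon^2\end{pmatrix},\qquad 0\le\zeta\le p+\epsilon .
$$
Each block has determinant $\epsilon^2$ and trace at most $2+2p\epsilon\le2.2$. The spectrum of $H$ therefore lies in $[\epsilon^2/2.2,\,2.2]$. Both assumptions hold with $M=2.2$ and $\delta=2.2/\kappa$. The mean starts at its optimum $0$ and stays there.

### A.2 The Updates

Let $e_j$ and $e'_j$ be the basis vectors of $\xi_j$ and $\eta_j$. Write the columns of $C$ as
$$
Ce_j=\sigma_j(e_j+\alpha_je'_{j+1}+\beta_je_{j+1})\quad(j<n),\qquad
Ce_n=\sigma_ne_n,\qquad Ce'_j=\omega_je'_j .
$$
For $j<n$, the column $Ce_j$ contributes $\frac12\sigma_j^2R(\alpha_j,\beta_j)-\log\sigma_j$ to $\mathcal L$, where
$$
R(\alpha,\beta)=(1-\epsilon\alpha)^2+(\beta-p\alpha)^2+\epsilon^2\alpha^2
=1-2\epsilon\alpha+\alpha^2-2p\alpha\beta+\beta^2 .
$$
Every other column contributes $\frac12x^2-\log x$, where $x$ is its only entry.

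With $\beta_*=p/(2\epsilon)$, minimizing over $\alpha$ gives $\min_\alpha 2R=1+p^2(1-\beta/\beta_*)^2$. Minimizing also over the $\sigma_j$ shows that $\Delta_0=\frac n2\log2$ and
$$
\Delta\ge\frac12\sum_{j<n}\log\big(1+p^2(1-\beta_j/\beta_*)^2\big). \tag{6}
$$

Next,
$$
C^{-1}e_j=\sigma_j^{-1}e_j-\alpha_j\omega_{j+1}^{-1}e'_{j+1}-\beta_jC^{-1}e_{j+1},
$$
and the three terms have disjoint supports. Hence $S_j:=\|C^{-1}e_j\|^2$ satisfies
$$
S_j=\sigma_j^{-2}+\alpha_j^2\omega_{j+1}^{-2}+\beta_j^2S_{j+1},\qquad S_n=\sigma_n^{-2}. \tag{7}
$$
By (2) and the same disjointness, the Fisher metric is diagonal in these coordinates. The column $Ce_j$ contributes
$$
2\dot\sigma_j^2/\sigma_j^2+\sigma_j^2\omega_{j+1}^{-2}\dot\alpha_j^2+\sigma_j^2S_{j+1}\dot\beta_j^2 .
$$
In particular, $\sigma_n$ and all $\omega_j$ remain equal to $1$.

Fix $j<n$. Drop its index, write $S$ for the scalar $S_{j+1}$, and set
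$$
u=-\tfrac12\partial_\alpha R=\epsilon-\alpha+p\beta,\qquad
w=-\tfrac12\partial_\beta R=p\alpha-\beta .
$$
The NG flow is $\dot\sigma=\frac\sigma2(1-\sigma^2R)$, $\dot\alpha=u$ and $\dot\beta=w/S$. NGD is its Euler step in the entries $(\sigma,\sigma\alpha,\sigma\beta)$. With $r=\rho\sigma/\sigma^+$, this gives
$$
\sigma^+=\sigma\big(1+\tfrac\rho2(1-\sigma^2R)\big),\qquad
\alpha^+=\alpha+ru,\qquad \beta^+=\beta+rw/S .
$$

### A.3 Invariants

We claim that, for all $j<n$ and at all iterations,
$$
\alpha,\beta,u,w\ge0,\qquad u+w\le\epsilon,\qquad \sigma\ge1,\qquad \sigma^2R\le1. \tag{8}
$$
This holds initially. Assume it at one iteration. By (7),
$$
S_j\ge R+\alpha^2\ge1-2\epsilon\alpha+\alpha^2\ge0.99,
$$
and $S_n=1$. Since $\frac12\le\sigma^2R\le1$, we have $\sigma^+\ge\sigma$ and $0.8\rho\le r\le\rho$. Thus $r\le1$ and $r/S\le1$. The identities
$$
u^+=(1-r)u+p(r/S)w,\qquad w^+=pru+(1-r/S)w
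$$
preserve the bounds on $u$ and $w$.

The increments $x=\alpha^+-\alpha$ and $x'=\beta^+-\beta$ lie in $[0,u]$ and $[0,w]$. Therefore
$$
R^+-R=-2ux-2wx'+x^2+x'^2-2pxx'\le0 .
$$
With $z=\sigma^2R\le1$, we obtain $(\sigma^+)^2R^+\le z(3-z)^2/4\le1$. This proves (8). It also shows that $\alpha$ and $\beta$ never decrease.

### A.4 Effective Time

Define the elapsed time and the effective time of column $j$ by
$$
T_t=\sum_{s<t}\rho_s,\qquad h_j(t)=\sum_{s<t}\frac{\rho_s}{S_{j+1}(s)} .
$$
The increments of $h_j$ are at most $1$, and $h_{n-1}(t)=T_t$.

**Progress requires effective time.** We have the identity
$$
pu+w=2\epsilon^2(\beta_*-\beta). \tag{9}
$$
Hence $\beta^+-\beta\le2\epsilon^2(\beta_*-\beta)(h^+-h)$, and so
$$
1-\beta_j(t)/\beta_*\ge e^{-3\epsilon^2h_j(t)}. \tag{10}
$$

**Every column receives some effective time.** Let $y=\alpha+\beta$. Its increment is $r(u+w/S)\le\rho\epsilon/0.99$. Let $t_0$ be the first index with $T_{t_0}>0.99/\epsilon$, or $t_0=\infty$ if there is none.

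For $t<t_0$ we have $y\le1$. Since $\beta\le\alpha$, this gives $\beta\le\frac12$ and $\alpha=(y+w)/(1+p)\le0.6$. Then (7) gives $S_j\le1.36+S_{j+1}/4$, so all $S_j\le1.98$. Consequently $h_j(t)\le2/\epsilon$ for $t\le t_0$, and $h_j(t_0)\ge0.5/\epsilon$ if $t_0<\infty$.

**Effective time forces growth.** Put $b=1/(\sqrt{20}\,\epsilon)$, so that $b^2=\kappa/100\ge5$. While $\beta\le b$, equation (9) gives $u+w\ge0.53\epsilon$. Therefore
$$
y^+-y\ge0.8\rho\,\frac{0.99}{S}\,(u+w)\ge0.4\epsilon\,(h^+-h).
$$
If $t\ge t_0$ and $\beta(t)\le b$, then $w\le0.1\le0.2\epsilon h$, and
$$
2\beta\ge(1+p)\beta=py-w\ge0.19\epsilon h .
$$
We conclude that
$$
\beta_j(t)\ge\min\{b,\ \epsilon h_j(t)/11\}\qquad(t\ge t_0). \tag{11}
$$

### A.5 Propagation Along the Chain

For $1\le j<n$, equation (7) gives $S_j\ge\beta_j^2S_{j+1}$. By (11), every step from $t_0$ onward satisfies
$$
h_{j-1}^+-h_{j-1}\le\Big(\frac1{b^2}+\frac{121}{\epsilon^2h_j^2}\Big)(h_j^+-h_j).
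$$
Because the increments of $h_j$ are at most $1$,
$$
\sum_{s\ge t_0}\frac{h_j(s+1)-h_j(s)}{h_j(s)^2}\le\frac1{h_j(t_0)-1}\le2.5\epsilon .
$$
It follows that, for every $t$,
$$
h_{j-1}(t)\le320/\epsilon+h_j(t)/b^2 .
$$
Iterating from $h_{n-1}=T_t$ yields $h_j(t)\le400/\epsilon+b^{-2(n-1-j)}T_t$.

Now suppose $T_t\le b^{n-1}=(\kappa/100)^{(d-3)/4}$. Then $h_j(t)\le401/\epsilon$ for all $0\le j\le(n-1)/2$, and there are at least $n/2$ such indices. Combining (6), (10) and $\log(1+x)\ge x\log2$ on $[0,1]$ gives
$$
\Delta_t\ge\tfrac12p^2e^{-2406\epsilon}\Delta_0\ge\tfrac12e^{-2407\epsilon}\Delta_0 .
$$
This proves the claim for NGD. Euler iterates with vanishing step size converge to the flow on bounded time intervals, so the claim also holds for the flow. ∎

## B Proof of Theorem 2

Let $N$ be the lower shift matrix. Write $C=c\,f(N)$, where $c>0$ and $f(z)=1+\sum_{j=1}^{d-1}x_jz^j$. Then $\operatorname{tr}(C^\top HC)=c^2R(x)$, where now
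$$
R(x)=R_*+2(d-1)(x_1-16)^2+\sum_{j\ge2}(d-j)x_j^2,\qquad R_*=d+513(d-1).
$$
Minimizing over $m$ and $c$ gives $\Delta\ge\frac d2\log(R(x)/R_*)$, with equality at their optimal values. Since $513(d-1)\le R_*\le515(d-1)$, setting $x=0$ gives the bounds on $\Delta_0$.

Let $\Lambda(z)=\sum_{k=1}^{d-1}l_kz^k$ be the Taylor polynomial of $\log f$ at $0$. Since $N^d=0$, we have $C=c\exp\Lambda(N)$. At $q_0$, all $l_k$ vanish.

**Good approximations have a large logarithm.** Suppose $\Delta\le d/20$. Then $R-R_*\le55(d-1)$. Using $d-1\le j(d-j)$, we obtain
$$
10\le x_1\le22,\qquad |x_j|\le\sqrt{55j}\le6j\quad(j\ge2).
$$
Thus
$$
f(-\tfrac18)\le1-\tfrac{10}8+\sum_{j\ge2}6j\,8^{-j}<0 .
$$
So $f$ has a root $z_0\in(-\frac18,0)$. At this root,
$$
f'(z_0)\ge10-\sum_{j\ge2}6j^28^{1-j}\ge5 .
$$
The polynomials $f\Lambda'$ and $f'$ agree up to degree $d-2$. Hence
$$
f\Lambda'-f'=\sum_{\substack{1\le i,k<d\\ i+k\ge d}}x_i\,k\,l_k\,z^{i+k-1}.
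$$
Evaluate this at $z_0$. Using $|x_i|\le11d$ and $\sum_kk\le d^2/2$, we get
$$
5\le8^{1-d}\cdot\tfrac87\cdot11d\cdot\tfrac{d^2}2\cdot\max_k|l_k| .
$$
Therefore
$$
\max_k|l_k|\ge8^{d-1}/(2d^3). \tag{12}
$$

**Part (a).** Matrices in $\mathcal T$ commute, so $C^{-1}\dot C=(\dot c/c)I+\sum_k\dot l_kN^k$. By (2), the Fisher speed is at least $|\dot l_k|$ for each $k$. Integrate and apply (12).

**Part (b).** Write $C_s^{-1}C_{s+1}=c'\phi(N)$, with $\phi(z)=1+\sum_{j\ge1}\phi_jz^j$. We show that either type of step satisfies
$$
|\phi_j|\le2(j+1), \tag{13}
$$
possibly after exchanging its endpoints. We use $d/(d-j)\le j+1$.

For a KL-bounded step, dropping the mean term and minimizing over $c'$ gives
$$
\operatorname{KL}(q_{s+1}\|q_s)\ge\frac d2\log\Big(1+\sum_{j\ge1}\frac{d-j}d\phi_j^2\Big).
$$
If the left side is at most $d$, then $\phi_j^2\le(e^2-1)(j+1)$, which implies (13). If the reverse divergence is at most $d$, exchange the endpoints.

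For an NGD step, put $W=C_s^\top HC_s$ and $\bar w=\operatorname{tr}W/d$, so that $\rho_s\bar w\le1$. The derivative of $\mathcal L$ in a direction $C_sX$ is $\langle W-I,X\rangle$. By (2), the step is $C_{s+1}=C_s(I-\rho_s\sum_jX_jN^j)$, with
$$
X_0=\frac{\bar w-1}2,\qquad X_j=\frac1{d-j}\sum_iW_{i+j,i}\quad(j\ge1).
$$
Since $W\succeq0$, we have $|X_j|\le(j+1)\bar w$ for $j\ge1$. Also $1-\rho_sX_0\ge\frac12$. This gives (13).

On the disc $|z|\le1/6$, inequality (13) gives $|\phi(z)-1|\le0.88$, and hence $|\log\phi(z)|\le2.2$. By Cauchy's estimate, one step changes each $l_k$ by at most $2.2\cdot6^{d-1}$. Comparison with (12) proves (b). ∎

## C Proof of Theorem 3

If $\mathbf F\preceq\gamma I$ along the flow, strong convexity gives
$$
\dot\Delta\le-\|\nabla\mathcal L\|^2/\gamma\le-2\delta\Delta/\gamma .
$$

**Part (a).** By (2), we may take $\gamma=2/\lambda_{\min}(V)$. Let $\lambda_i$ be the eigenvalues of $V_t$. The assumptions and the monotonicity of $\mathcal L$ give
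$$
\sum_i(\delta\lambda_i-\log\lambda_i)\le2\big(\mathcal L(q_t)-\ell(\theta_*)\big)\le d(Mv-\log v).
$$
Since $Mv-1-\log(Mv)\le1$, this implies
$$
\sum_i\big(\delta\lambda_i-1-\log(\delta\lambda_i)\big)\le d\log(e\kappa).
$$
Every summand is nonnegative. Therefore $\delta\lambda_i\ge e^{-1}(e\kappa)^{-d}$ for all $i$.

**Part (b).** Let $\mathcal E$ be the space of symmetric matrices supported on the pattern and its transpose. With no fill-in, $CC^\top\in\mathcal E$. The differential of $C\mapsto CC^\top$ is injective, and $\dim\mathcal A=\dim\mathcal E$. So the admissible covariance directions are exactly $\mathcal E$.

The derivative of $\mathcal L$ in a direction $B\in\mathcal E$ is $\frac12\operatorname{tr}((H-S)B)$. By (2) and $\dot S=-S\dot VS$, the flow satisfies
$$
\dot S_{ab}=H_{ab}-S_{ab}
$$
at every position of the symmetric pattern. Each block $J_j\times J_j$ lies in this pattern. The corresponding block of $S_t$ is thus an average of blocks of $S_0$ and of earlier matrices $H$, so it is at most $MI$.

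Summing over columns gives $\|C^{-1}\dot C\|^2\le M\|\dot C\|^2$. Also $\lambda_{\max}(S)\le\operatorname{tr}S\le dM$. By (2), we may take $\gamma=2dM$. ∎

## D Proof of Theorem 4

### D.1 Square-Root Convexity Implies Convergence

We first prove (5) for any minimizer $q_*$, at a point $q$ with $\Delta>0$. Definition 1 and the Fisher metric are invariant under affine changes of $\theta$. We may therefore assume $q=q_0=\mathcal N(0,I)$. The loss is then $\mu$-strongly convex, where $\mu$ is the original value of $\delta\lambda_{\min}(V)$.

Take $q_1=q_*$ and $s\le\frac12$ in Definition 1. Set
$$
X=C_1-C_0,\qquad P=C_sC_s^\top-V_s\succeq0,\qquad K=\operatorname{KL}(q_1\|q_0),
$$
$$
D^2=\|m_1\|^2+\|X\|^2,\qquad E=s(1-s)D^2+\operatorname{tr}P .
$$
For standard normal $z$, the vector $m_s+C_sz$ is a convex combination of $m_0+C_0z$ and $m_1+C_1z$. It also has the law of a draw from $q_s$ plus independent $\mathcal N(0,P)$ noise. Applying strong convexity to both descriptions, and using the determinant condition, gives
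$$
\mathcal L(q_s)\le(1-s)\mathcal L(q_0)+s\mathcal L(q_1)-\mu E/2. \tag{14}
$$
The same inequality for the loss $\|\theta\|^2/2$ reads $\operatorname{KL}(q_s\|q_0)\le sK-E/2$. Hence $E\le2sK$.

Next,
$$
V_s-I=s(XC_0^\top+C_0X^\top)+s^2XX^\top-P,
$$
so $\|V_s-I\|\le2s\|X\|+E$. The Fisher norm $\nu$ at $q_0$ of the displacement $(m_s,V_s-I)$ satisfies
$$
\nu^2\le4s^2D^2+E^2\le(8+2K)sE .
$$
By (14),
$$
\mathcal L(q_0)-\mathcal L(q_s)\ge s\Delta+\mu E/2\ge\sqrt{2\mu\Delta sE}\ge\nu\sqrt{\mu\Delta/(4+K)} .
$$
As $s\to0$, the points $q_s\ne q_0$ converge to $q_0$ within $\mathcal Q$. This proves (5).

The coefficient in (5) is bounded away from zero on the compact initial sublevel set. Hence statement 1 implies statement 2, with an exponential rate. Statement 2 implies statement 3, because local minima are fixed points of the flow.

### D.2 No Spurious Minima Implies Uniqueness

Suppose $q_0\ne q_1$ both minimize $\mathcal L$. The ratio $q_1/q_0$ is not a polynomial. By linear independence, there is $\psi\in C_c^\infty$ with $\mathbb E_{q_1}\psi=-1$ and $\mathbb E_{q_0}[\psi\,g]=0$ for every polynomial $g$ of degree at most four.

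Derivatives of order at most two of a Gaussian density in $(m,V)$ are such polynomials times the density. Thus $\mathbb E_q\psi$ and its first two derivatives vanish at $q_0$.

Put $\lambda=1/(2\operatorname{KL}(q_1\|q_0))$. For $\epsilon>0$, the function
$$
\mathcal L(q)+\epsilon\big(\mathbb E_q\psi+\lambda\operatorname{KL}(q\|q_0)\big)
$$
has a strict local minimum at $q_0$ and a smaller value at $q_1$. Up to a positive factor and an additive constant, it is the objective of the loss
$$
(\ell+\epsilon\psi-\epsilon\lambda\log q_0)/(1+\epsilon\lambda).
$$
This loss is regular for small $\epsilon$. So statement 3 implies statement 4.

### D.3 Uniqueness Implies Square-Root Convexity

Fix $q_0,q_1\in\mathcal Q$ and $s\in(0,1)$. For a regular loss $\ell$, define
$$
G_\ell(q)=\mathcal L_\ell(q)-(1-s)\mathcal L_\ell(q_0)-s\mathcal L_\ell(q_1),\qquad
\varphi(\ell)=\min_{\mathcal Q}G_\ell\le0 .
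$$
The function $G_\ell$ is affine in $\ell$.

**One interpolant serves all losses.** Take regular losses $\ell_1,\dots,\ell_k$. The upper semicontinuous function $\varphi$ attains its maximum over their convex hull, say at $\ell^\circ$. Let $q^\circ$ be the unique minimizer of $G_{\ell^\circ}$.

For $t\in(0,1)$, let $q^t$ be the minimizer for the loss $(1-t)\ell^\circ+t\ell_i$. Then
$$
(1-t)G_{\ell^\circ}(q^t)+tG_{\ell_i}(q^t)\le\varphi(\ell^\circ)\le G_{\ell^\circ}(q^t).
$$
It follows that $G_{\ell_i}(q^t)\le\varphi(\ell^\circ)\le0$. Since $G_{\ell_i}$ is bounded below, it also follows that $G_{\ell^\circ}(q^t)\to\varphi(\ell^\circ)$ as $t\to0$. Compactness and uniqueness give $q^t\to q^\circ$, so $G_{\ell_i}(q^\circ)\le0$ for every $i$.

The compact sets $\{G_\ell\le0\}$ thus have the finite intersection property. Let $q_s$ lie in all of them.

Scaling a loss toward zero gives the determinant condition. Scaling it toward infinity gives
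$$
\mathbb E_{q_s}\ell\le(1-s)\mathbb E_{q_0}\ell+s\mathbb E_{q_1}\ell. \tag{15}
$$
By smoothing and adding a vanishing quadratic, (15) extends to linear functions and to hinges $(u^\top\theta-k)_+$. Linear functions give the condition on the mean.

**Marginal standard deviations.** Fix $u\ne0$. Let $u^\top\theta$ have mean $a_i$ and standard deviation $\sigma_i$ under $q_i$. Put $\bar\sigma=(1-s)\sigma_0+s\sigma_1$. We show that $\sigma_s\le\bar\sigma$.

If $\sigma_0\ne\sigma_1$, choose $k$ and $\zeta$ with $a_0+\sigma_0\zeta=a_1+\sigma_1\zeta=k$. For the hinge at $k$, inequality (15) becomes
$$
\mathbb E(a_s+\sigma_sz-k)_+\le\mathbb E(a_s+\bar\sigma z-k)_+,\qquad z\sim\mathcal N(0,1).
$$
This expectation is strictly increasing in the standard deviation, which proves the claim. If $\sigma_0=\sigma_1$, let $k\to\infty$ in (15) and use $\log\mathbb E(a+\sigma z-k)_+\sim-k^2/(2\sigma^2)$.

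With $A=(1-s)V_0^{1/2}$ and $B=sV_1^{1/2}$, we have shown that
$$
\sqrt{u^\top V_su}\le\|Au\|+\|Bu\|\qquad\text{for all }u. \tag{16}
$$

**Construction of the square roots.** Put $\Sigma(U)=A^2+B^2+BUA+AU^\top B$. Given $\Gamma\succ0$, let $\tilde A=\Gamma^{1/2}A$ and $\tilde B=\Gamma^{1/2}B$. Let $Z\succ0$ solve $Z\tilde A\tilde A^\top Z=\tilde B\tilde B^\top$. Then $O=\tilde B^{-1}Z\tilde A$ is orthogonal.

For an orthonormal eigenbasis $v_i$ of $Z$, put $u_i=\Gamma^{1/2}v_i$. Then $\Gamma=\sum_iu_iu_i^\top$, and $O^\top Bu_i$ is a positive multiple of $Au_i$. Squaring (16) at each $u_i$ and summing gives
$$
\operatorname{tr}(\Gamma V_s)\le\operatorname{tr}(\Gamma\Sigma(O))\le\max_{\|U\|_{\rm op}\le1}\operatorname{tr}(\Gamma\Sigma(U)).
$$
By continuity, the outer inequality holds for all $\Gamma\succeq0$.

The set $\{\Sigma(U)-P:\|U\|_{\rm op}\le1,\ P\succeq0\}$ is closed and convex. By the separation theorem it contains $V_s$, so $V_s\preceq\Sigma(U)$ for some contraction $U$. Finally, take
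$$
C_0=V_0^{1/2}\,[\,I,\ 0\,],\qquad C_1=V_1^{1/2}\,[\,U,\ (I-UU^\top)^{1/2}\,].
$$
Then $C_iC_i^\top=V_i$ and $C_sC_s^\top=\Sigma(U)\succeq V_s$. So statement 4 implies statement 1. ∎
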